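\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{coro}{\sc Corollary}[section]
\theoremstyle{definition}
\newtheorem{rema}{\sc Remark}[section]
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cR}{\mathcal R}

\begin{document}

\title{Inadmissibility of the Naive $F$-Test in Updating Regressions:\\ One Old Record Can Be Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When $q$ covariates are added during a data stream, their relevance can be tested by the $F$-test computed from the later data alone. Lin, Lu and Li (2021) reported simulations in which power increases when the earlier data, which lack these covariates, are used as well. We ask whether such a gain can hold exactly and at every alternative. In the normal model with all parameters unknown, let $s$ be the rank of the old design. If $sq\ge3$, then for each level and all sufficiently large residual degrees of freedom we construct an exact test that is strictly more powerful than the $F$-test at every alternative. Thus, with three added covariates, a single old record makes the $F$-test inadmissible. For $q=1$ and $s\ge3$ we give a closed-form $p$-value that improves on the two-sided $t$-test at all levels and sample sizes, with a gain that need not vanish asymptotically. The tests use only the usual online summaries and keep their level whatever the old responses are. Among tests with this protection, the $t$-test is admissible if and only if $s\le2$.
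\end{abstract}

\section{Introduction}

A variable that enters a data stream late raises an immediate question: does it belong in the regression? Suppose that the old records contain $(x,y)$, the new records contain $(x,z,y)$, and
\begin{equation}\label{model}
y=x^T\beta+z^T\theta+\epsilon,\qquad x\in\mathbb R^p,\quad z\in\mathbb R^q .
\end{equation}
The hypothesis is $H:\theta=0$. The \emph{naive test} discards the old records and applies the classical $F$-test to the new ones.

Lin, Lu and Li (2021) bring the old records back by homogenization. They replace the missing $z$ by $\widehat B^Tx$, where $\widehat B$ estimates the regression of $z$ on $x$. In their Example 3, the resulting $F$-statistic is more powerful than the naive one. This suggests a question: \emph{can records that never contained $z$ improve the test at every alternative, and how many are needed?} There are two obstacles.
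\begin{itemize}
\item Without the old records no improvement is possible. In the normal model the naive test is admissible (Kiefer and Schwartz, 1965), and for $q=1$ it is uniformly most powerful unbiased.
\item Homogenization adds noise whose size depends on the unknown $B$. Shrinkage can control that noise, but a reduction in total squared error is not enough. Power has to increase in every direction of $\theta$ and at every distance from $H$.
\end{itemize}

Let $s$ be the rank of the old design, so that one old record with $x\ne0$ gives $s=1$. Our results are as follows.
\begin{itemize}
\item[1)] If $sq\ge3$, the naive test is inadmissible at any given level once the residual degrees of freedom are large enough. One old record suffices for $q\ge3$, and two linearly independent ones suffice for $q=2$.
\item[2)] If $q=1$ and $s\ge3$, an explicit exact $p$-value is stochastically smaller than that of the $t$-test under every alternative and at every sample size. Its limiting power can be arbitrarily close to that of the one-sided test that knows the sign of $\theta$.
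\item[3)] These tests remain exact when the old responses are arbitrary. In this class of tests, no improvement exists for $q=1$ and $s\le2$.
\end{itemize}

We now describe the related work. Online updating of regression statistics is developed by Schifano et al.\ (2016). Estimation with added variables is treated by Wang et al.\ (2018), Lin et al.\ (2021) and, for sparse models, Yang and Yao (2026). Hu et al.\ (2022) give asymptotic efficiency bounds for combining new data with old summaries.

The closest results on testing are those of Marden (1981) and Eaton and Kariya (1983), who study tests of independence with extra observations on some of the variables; see also Marden and Perlman (1980). They work with invariant tests. Marden finds that in some of these problems the likelihood ratio test is admissible among invariant tests only below a certain level. Our tests are not invariant under $z\mapsto z+B_0^Tx$, and the level is arbitrary.

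Our main tool is the shrinkage of Stein (1956) and James and Stein (1961). Brown (1990) and Spiess (2017) showed that shrinking several nuisance coefficients can improve the \emph{estimation} of one regression coefficient. Abu-Shanab et al.\ (2012) improve the estimation of a matrix of means in every direction when it has at least three rows. Our cases $s=1,2$ have fewer rows and need a different argument. Finally, the device of shifting an acceptance region by independent information while keeping its level is due to Pratt (1963) and Hoff (2019); see also McCormack and Hoff (2022) and Sengupta and Janson (2024). Those tests gain power when a prior or a sparsity assumption is accurate. We borrow the device and choose the shift so that no alternative loses.

Section 2 gives the model and the tests, Section 3 the theorems, and Section 4 two examples. Section 5 lists what remains open. All proofs are in the Appendix.

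\section{Methodology}

\subsection{Models}

We condition on all values of $x$. The records are independent and satisfy (\ref{model}) with
\[
z=B^Tx+z^\circ,\qquad z^\circ\sim N(0,\Psi),\qquad \epsilon\sim N(0,\sigma^2),
\]
where $z^\circ$ and $\epsilon$ are independent. The parameters $\beta,\theta,B$, $\Psi\succ0$ and $\sigma^2>0$ are all unknown. The old records then follow the working model $y=x^T\beta^0+\varepsilon$ of Lin et al.\ (2021), with $\beta^0=\beta+B\theta$ and $\varepsilon=\theta^Tz^\circ+\epsilon$. Put
\[
\sigma_\varepsilon^2=\sigma^2+\theta^T\Psi\theta,\qquad \lambda=\Psi\theta/\sigma_\varepsilon^2 .
\]
Thus $\lambda$ is the regression coefficient of $z^\circ$ on $\varepsilon$, and $H$ says that $\lambda=0$.

Stack the old blocks as $(X_1,y_1)$ and the $n$ new records as $(X_2,Z,y_2)$. Assume that $X_2$ has rank $p$ and that $m=n-p>q$. Let $M$ be the projection onto the orthogonal complement of the columns of $X_2$, and define
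\[
S=Z^TMZ,\qquad b=|My_2|,\qquad R\,\omega=S^{-1/2}Z^TMy_2/b,
\]
where $R\ge0$ and $|\omega|=1$. The naive statistic is $(m-q)R^2/\{q(1-R^2)\}$. We denote its $p$-value by $P_0$.

Let $s=\operatorname{rank}X_1$. Choose $T=(t_1,\dots,t_p)$ such that
\[
T^TX_2^TX_2T=I,\qquad T^TX_1^TX_1T=\operatorname{diag}(g_1,\dots,g_s,0,\dots,0),\quad g_i>0 .
\]
With $d_i=\{g_i/(1+g_i)\}^{1/2}$, define $\eta\in\mathbb R^s$ and the rows of $U\in\mathbb R^{s\times q}$ by
\[
\eta_i=d_i\,t_i^T(X_2^Ty_2-X_1^Ty_1/g_i),\qquad U_i=d_i^{-1}t_i^TX_2^TZ,\qquad i\le s .
\]
The vector $\eta$ is the standardized difference between the new and old estimates of $\beta^0$. The matrix $U$ is a rescaled part of $\widehat B=(X_2^TX_2)^{-1}X_2^TZ$. All these statistics are functions of cross-product matrices that are accumulated block by block.

\begin{lemma}\label{canon}
\begin{itemize}
\item[(i)] Under $H$, conditionally on $(Z,X_2^Ty_2,b)$, the variables $P_0$ and $\omega$ are independent and uniform on $(0,1)$ and on the unit sphere.
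\item[(ii)] At every parameter value, $(Z,y_2)^TM(Z,y_2)$ is distributed as the cross-product matrix of $m$ independent copies of $(z^\circ,\varepsilon)$, and it is independent of $(U,\eta)$. Moreover,
\[
\eta\sim N(0,\sigma_\varepsilon^2I_s),\qquad U=\nu+\eta\lambda^T,\qquad \nu\ \text{independent of}\ \eta .
\]
\end{itemize}
\end{lemma}

Call a test \emph{protected} at level $\alpha$ if, for every fixed value of $y_1$, its rejection probability is at most $\alpha$ under every null distribution of the new data. A protected test has level $\alpha$ in the model above, and it keeps that level if the old regression has drifted.

\begin{rema}
Take equal weights and one new block in the correlated-case estimator of Lin et al.\ (2021). Its first estimating equation makes $\widetilde\beta+\widehat B\widetilde\theta$ equal to the pooled least squares estimator $\widehat\beta^0$. The second then gives
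\[
\widetilde\theta=S^{-1}Z^T(y_2-X_2\widehat\beta^0)=\widehat\theta^{\,naive}+S^{-1}\sum_{i\le s}d_i^2\eta_iU_i^T .
\]
So homogenization corrects the naive estimator by a product of $U$ and $\eta$. Under $H$ this correction is noise, and its variance is unbounded in $B$. Our tests use a product of the same kind, damped by the squared length of $U$.
\end{rema}

\subsection{Improved tests}

{\bf Case 1: $q=1$ and $s\ge3$.} Here $r=R\omega$ is the sample partial correlation. Let $\zeta=\operatorname{artanh}r$ and $a=S^{1/2}$. The null survival function of $\zeta$ is
\[
\bar F(u)=\Pr\big(t_{m-1}>\sqrt{m-1}\,\sinh u\big),
\]
where $t_{m-1}$ has Student's distribution. Define
\begin{equation}\label{shift}
\Delta=\frac{\eta^TU}{|U|^2},\qquad
\xi=\frac{s-2}{4(m+1)}\operatorname{sign}(\Delta)\log\Big(1+\frac{2a}{b}|\Delta|\Big),
\end{equation}
and
\begin{equation}\label{pstar}
P^*=\bar F(|\zeta+\xi|-\xi)+\bar F(|\zeta+\xi|+\xi).
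\end{equation}
For fixed $\xi$, this is the $p$-value of the statistic $|\zeta+\xi|$, as in Hoff (2019). At $\xi=0$ it equals $P_0$. By Lemma \ref{canon}(i), $P^*$ is exactly uniform under $H$ for every fixed $y_1$.

\medskip
\noindent{\bf Case 2: $sq\ge3$.} If $s>3$, keep only three rows of $U$ and $\eta$ and set $s=3$. Fix $\alpha\in(0,1)$ and let $\rho_0$ be the upper $\alpha$ null quantile of $\sqrt mR$. For $i=1,2$ put
\[
G_i(t)={}_0F_1(q/2+i;\,t^2/4),\qquad \phi_i(v)=e^{-v^2/2}\,E\,G_i(\rho_0v\chi_m/\sqrt m),
\]
where $\chi_m^2$ is chi-squared with $m$ degrees of freedom, and let
\[
f_1(v)=\frac{\rho_0}{q}v^2\phi_1(v),\qquad f_2(v)=\frac{\rho_0^2}{q(q+2)}v^2\phi_2(v).
\]
Write
\[
\bar S=S/m,\qquad \hat\eta=\eta/|\eta|,\qquad l=(b^2+|\eta|^2)^{1/2},\qquad c=b/l,\qquad \bar c=|\eta|/l .
\]
For an $s\times q$ matrix $W$ with Frobenius norm $\|W\|$, let
\[
\psi_1(W)=\frac{\hat\eta^TW\omega}{1+\|W\|^2},\qquad
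\psi_2(W)=\frac{|W\omega|^2-\|W\|^2/q}{(1+\|W\|^2)^2}.
\]
Given constants $K,L\ge1$, set $W_u=(uc/L)\,U\bar S^{-1/2}$ and
\begin{equation}\label{psi}
\psi=1\{c\le\tfrac12\}\,\bar c^{\,2-s}\int_0^{1/(Kc)}
\Big\{\frac{sL}{\bar c\,u}f_2(u)\psi_1(W_u)+2f_1(u)\psi_2(W_u)\Big\}u^{m-1}\,du .
\end{equation}
The test rejects $H$ when
\begin{equation}\label{test}
P_0\le\alpha(1+\delta\psi),
\end{equation}
where $\delta>0$ is small. The function $\psi$ is bounded, by (\ref{phi}) below, and its mean over $\omega$ is zero. By Lemma \ref{canon}(i), the null rejection probability is therefore exactly $\alpha$ for every fixed $y_1$.

\begin{rema}
The term $\psi_1$ moves the acceptance ellipsoid by a James--Stein correction. For $s=1$ it gains power in some directions and loses power in others. The term $\psi_2$ changes the shape of the ellipsoid, which transfers power between directions. The two effects depend on the signal strength through different functions, $f_1$ and $f_2$. To balance them at all strengths, (\ref{psi}) weights each term by the function belonging to the other. Both effects then become nearly the same multiplicative convolution of $f_1$ and $f_2$.
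\end{rema}

\section{Theoretical properties}

We begin with the main result.

\begin{theorem}\label{main}
For every $q\ge1$ and $\alpha\in(0,1)$ there is an $m_0(q,\alpha)$ with the following property. If $sq\ge3$ and $m\ge m_0$, there are constants $K,L,\delta$, depending only on $(s,q,m,\alpha)$, such that the test (\ref{test}) is protected, has exact level $\alpha$, and satisfies
\[
\Pr\{P_0\le\alpha(1+\delta\psi)\}>\Pr\{P_0\le\alpha\}
\]
for every $\theta\ne0$ and all $\beta,B,\Psi,\sigma^2$. In particular, the naive $F$-test is inadmissible.
\end{theorem}

\begin{rema}
The product $sq$ counts the entries of $B$ that enter the homogenized old model. The constants do not depend on $g_1,\dots,g_s$, so the old design may be arbitrarily weak. The theorem is qualitative: we do not compute the constants or claim that this gain is of practical size.
\end{rema}

For one added covariate there is an explicit and stronger statement.

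\begin{theorem}\label{explicit}
Let $q=1$, $s\ge3$ and $m\ge2$. Then $P^*$ in (\ref{pstar}) is uniform under $H$ for every fixed $y_1$, and
\[
\Pr\{P^*\le\alpha\}>\Pr\{P_0\le\alpha\}
\]
for every $\alpha\in(0,1)$, every $\theta\ne0$ and all $\beta,B,\Psi,\sigma^2$.
\end{theorem}

The condition $s\ge3$ in this theorem cannot be weakened.

\begin{theorem}\label{converse}
Let $q=1$, $s\le2$, $m\ge3$ and $\alpha\in(0,1)$. A protected test that is at least as powerful as the two-sided $t$-test at every alternative equals it almost everywhere. Hence, for $q=1$ and $m\ge3$, the $t$-test is admissible among protected tests if and only if $s\le2$.
\end{theorem}

We next evaluate the gain of $P^*$. Let $\kappa=\theta\Psi^{1/2}/\sigma_\varepsilon$ be the population partial correlation, and let $\bar\Phi$ be the standard normal survival function.

\begin{coro}\label{limit}
Let $q=1$ and $m,s\to\infty$, with $\min_id_i$ bounded away from zero. Suppose that
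\[
\sqrt m\,\kappa\to\mu\ne0,\qquad \frac{s^2\Psi}{m\,E|U|^2}\to\gamma^2\in(0,\infty).
\]
Then the power of $P^*$ converges to
\[
\Pr\{\bar\Phi(|\zeta_0+\xi_0|-\xi_0)+\bar\Phi(|\zeta_0+\xi_0|+\xi_0)\le\alpha\},
\]
where $\zeta_0\sim N(\mu,1)$ and $\xi_0\sim N(\gamma^2\mu/2,\gamma^2/4)$ are independent. This limit is strictly larger than the limiting power of the two-sided $t$-test. As $\gamma\to\infty$, it tends to the one-sided power $\bar\Phi(\bar\Phi^{-1}(\alpha)-|\mu|)$.
\end{coro}

\begin{rema}
No protected unbiased test can exceed the power of the one-sided $t$-test in the correct direction. Indeed, the first paragraph of the proof of Theorem \ref{converse} applies to any such test, so it has conditional level $\alpha$ given all the sufficient statistics other than $r$. The conditional law of $r$ is a one-parameter exponential family by (\ref{wish}), and the Neyman--Pearson lemma gives the bound.
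\end{rema}

\section{Examples}

Both examples follow from the theorems; no simulation is involved.

\medskip
\noindent{\bf Example 1.} Let $x\equiv1$. The problem is to test the independence of $y$ and $z$ in a normal sample with unknown mean and covariance. The multiple correlation test is admissible (Kiefer and Schwartz, 1965). Now supply one more observation of $y$ alone, so that $s=1$. If $q\ge3$, Theorem \ref{main} shows that at any fixed level the same test is inadmissible for all large $n$.

\medskip
\noindent{\bf Example 2.} Let $q=1$, $B=0$ and $X_1^TX_1=gX_2^TX_2$ with $g>0$ fixed, and let $p/n\to\varrho\in(0,1)$. Then $s=p$ and $E|U|^2=p\Psi(1+g)/g$, so Corollary \ref{limit} applies with
\[
\gamma^2=\frac{g}{1+g}\cdot\frac{\varrho}{1-\varrho}.
\]
At $\alpha=0.05$ and $\mu=1.96$, the naive test has limiting power $0.50$. The limiting power of $P^*$ is larger for every $g$ and $\varrho$, and it approaches $0.62$ as $\varrho\to1$.

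\section{Conclusions and future works}

Old records can increase the power of an exact test for covariates that they do not contain, at every alternative and without being trusted for the level. The sufficient condition is $sq\ge3$, and for one added covariate it is also necessary among protected tests.

Three questions remain. First, among pairs with $s\ge1$, the pair $(s,q)=(1,2)$ is the only one covered by none of our theorems. Second, for $q\ge2$ we do not know whether Theorem \ref{main} holds for every $m>q$. Third, Theorem \ref{converse} does not exclude improvements whose level relies on the old model being correct.

\section*{References}
\begin{description}\itemsep0pt
\item Abu-Shanab, R., Kent, J. T. and Strawderman, W. E. (2012). Shrinkage estimation with a matrix loss function. {\it Electronic Journal of Statistics}, {\bf 6}, 2347--2355.
\item Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. {\it Annals of Mathematical Statistics}, {\bf 22}, 22--42.
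\item Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. {\it Annals of Mathematical Statistics}, {\bf 42}, 855--903.
\item Brown, L. D. (1990). An ancillarity paradox which appears in multiple linear regression. {\it Annals of Statistics}, {\bf 18}, 471--493.
\item Brown, L. D. and Zhao, L. H. (2012). A geometrical explanation of Stein shrinkage. {\it Statistical Science}, {\bf 27}, 24--30.
\item Eaton, M. and Kariya, T. (1983). Multivariate tests with incomplete data. {\it Annals of Statistics}, {\bf 11}, 654--665.
\item Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. {\it Proceedings of the Cambridge Philosophical Society}, {\bf 56}, 13--20.
\item Hoff, P. (2019). Smaller $p$-values via indirect information. {\it arXiv}:1907.12589.
\item Hu, W., Wang, R., Li, W. and Miao, W. (2022). Semiparametric efficient fusion of individual data and summary statistics. {\it arXiv}:2210.00200.
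\item James, W. and Stein, C. (1961). Estimation with quadratic loss. {\it Proceedings of the Fourth Berkeley Symposium}, {\bf 1}, 361--379.
\item Kiefer, J. and Schwartz, R. (1965). Admissible Bayes character of $T^2$-, $R^2$-, and other fully invariant tests for classical multivariate normal problems. {\it Annals of Mathematical Statistics}, {\bf 36}, 747--770.
\item Lin, L., Lu, J. and Li, W. (2021). Online updating statistics for heterogenous updating regressions via homogenization techniques. {\it arXiv}:2106.12370.
\item Marden, J. I. (1981). Invariant tests on covariance matrices. {\it Annals of Statistics}, {\bf 9}, 1258--1266.
\item Marden, J. and Perlman, M. D. (1980). Invariant tests for means with covariates. {\it Annals of Statistics}, {\bf 8}, 25--63.
\item McCormack, A. and Hoff, P. (2022). Tests of linear hypotheses using indirect information. {\it arXiv}:2203.12732.
\item Pratt, J. W. (1963). Shorter confidence intervals for the mean of a normal distribution with known variance. {\it Annals of Mathematical Statistics}, {\bf 34}, 574--586.
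\item Schifano, E. D., Wu, J., Wang, C., Yan, J. and Chen, M. H. (2016). Online updating of statistical inference in the big data setting. {\it Technometrics}, {\bf 58}, 393--403.
\item Sengupta, S. and Janson, L. (2024). The $\ell$-test: leveraging sparsity in the Gaussian linear model for improved inference. {\it arXiv}:2406.18390.
\item Spiess, J. (2017). Unbiased shrinkage estimation. {\it arXiv}:1708.06436.
\item Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. {\it Proceedings of the Third Berkeley Symposium}, {\bf 1}, 197--206.
\item Wang, C., Chen, M. H., Wu, J., Yan, J., Zhang, Y. and Schifano, E. (2018). Online updating method with new variables for big data streams. {\it Canadian Journal of Statistics}, {\bf 46}, 123--146.
\item Yang, Y. and Yao, F. (2026). Online sparse regression with expanding observables. {\it arXiv}:2606.00478.
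\end{description}

\section{Appendix: Proofs}

Symbols introduced within a proof are local to it.

\medskip
\noindent{\it Proof of Lemma \ref{canon}.} Under $H$, the direction of $My_2$ is uniform in the range of $M$ and independent of $(Z,X_2^Ty_2,b)$. The vector $R\omega$ consists of $q$ orthonormal coordinates of this direction. This proves (i).

For (ii), the coordinates of $(Z,y_2)$ in an orthonormal basis of the range of $M$ are $m$ independent copies of $(z^\circ,\varepsilon)$. They are independent of $X_2^T(Z,y_2)$ and of $y_1$. The vectors $X_2t_i$ are orthonormal, and so are the vectors $X_1t_i/\sqrt{g_i}$, $i\le s$. Both $t_i^TX_2^Ty_2$ and $t_i^TX_1^Ty_1/g_i$ have mean $(T^{-1}\beta^0)_i$. Hence the pairs $(U_i,\eta_i)$ are independent and normal, with
\[
E\eta_i=0,\qquad \operatorname{var}\eta_i=d_i^2(1+1/g_i)\sigma_\varepsilon^2=\sigma_\varepsilon^2,\qquad \operatorname{cov}(U_i^T,\eta_i)=\Psi\theta .
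\]
So $U-\eta\lambda^T$ is uncorrelated with $\eta$, and therefore independent of it. $\Box$

\medskip
\noindent{\it Proof of Theorem \ref{main}.} After the reduction to $s\le3$ we still have $sq\ge3$, so
\[
s-2/q\ge1/3 .
\]
The test is unchanged by nonsingular linear transformations of $z$ and by positive rescaling of $y$. We may thus assume that $\sigma_\varepsilon=1$ and $\operatorname{cov}(z^\circ\mid\varepsilon)=I$. Let $\lambda\ne0$ and $\hat\lambda=\lambda/|\lambda|$. Constants $C$ depend only on $q$ and $\alpha$, and $m$ is large in terms of $q$ and $\alpha$. We choose $m,L,K,\delta$ in this order.

\smallskip
{\it Step 1: the power difference.} Let $E_0$ denote expectation when $(\nu,\eta)$ keeps its law but the $m$ residual vectors of Lemma \ref{canon}(ii) are standard normal. Under $E_0$ the variables $\nu,l,c,\hat\eta,S,\omega,P_0$ are independent. The matrix $S$ is standard Wishart with $m$ degrees of freedom, and $c$ has density proportional to $c^{m-1}\bar c^{\,s-2}$. Put
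\[
v=b|\lambda|,\qquad \bar a=(\hat\lambda^T\bar S\hat\lambda)^{1/2},\qquad
\xi=v\,\hat\lambda^T\bar S^{1/2}\omega .
\]
Then $\bar a\sim\chi_m/\sqrt m$ and $|\xi|\le v\bar a$. The likelihood ratio of the true law to this reference law is
\[
\exp(\lambda^TZ^TMy_2-b^2|\lambda|^2/2)=\exp(\sqrt mR\,\xi-v^2/2).
\]
For $|t|\le(1-\alpha)/2$, let $\rho_t$ be the upper $\alpha(1+t)$ null quantile of $\sqrt mR$. It is smooth in $t$. Since $E_0(mR^2)=q$, Markov's inequality gives $\rho_t^2\le2q/\alpha$. We take $\delta$ so small that $\delta\sup|\psi|\le(1-\alpha)/2$. The power of (\ref{test}) minus that of the naive test is then
\begin{equation}\label{diff}
\alpha E_0\int_0^{\delta\psi}\Lambda_t\,dt,\qquad \Lambda_t=\exp(\rho_t\xi-v^2/2).
\end{equation}
We show that this is positive conditionally on every value of $(\nu,l)$, which is fixed from now on.

Let $\vartheta=l|\lambda|$, so that $v=c\vartheta$ has density $C_\vartheta v^{m-1}\bar c^{\,s-2}$ for a normalizing constant $C_\vartheta$. The pairs $(u,v)$ that contribute to (\ref{psi}) form the set
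\[
\cR=\{u,v>0:\ v\le\vartheta/2,\ uv\le\vartheta/K\}.
\]
By Lemma \ref{canon}(ii),
\[
W_u=(Y+h\hat\eta\hat\lambda^T)\bar S^{-1/2},\qquad Y=\frac{uv}{L\vartheta}\,\nu,\qquad h=\frac{\bar c\,uv}{L}.
\]
Write $D=1+\|Y\|^2$ and $d\mathcal M=(uv)^{m-1}du\,dv$. We use two facts repeatedly: $Y$ depends on $(u,v)$ only through $uv$, and $1_{\cR}/D$ is nonincreasing in each of $u$ and $v$.

The part of (\ref{diff}) that is linear in $\delta$ equals $\alpha\delta C_\vartheta\mathcal G$, where
\begin{equation}\label{lin}
\mathcal G=\int_{\cR}\{f_2(u)\Gamma_1+f_1(u)\Gamma_2\}\,d\mathcal M,
\end{equation}
\[
\Gamma_1=\frac{sv}{h}E[\psi_1(W_u)\Lambda_0],\qquad \Gamma_2=2E[\psi_2(W_u)\Lambda_0].
\]
Here and below $E$ averages over $\hat\eta,S,\omega$ under the reference law.

\smallskip
{\it Step 2: elementary bounds.} The function $G_i$ is the moment generating function of one coordinate of a uniform point on the unit sphere of $\mathbb R^{q+2i}$. Hence $G_i\ge1$ and $0\le(\log G_i)'\le1$ on $[0,\infty)$. Gaussian concentration gives $Ee^{t|\bar a-1|}\le Ce^{t^2/m}$ for $t\ge0$. It follows that
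\begin{equation}\label{phi}
e^{-v^2/2}\le\phi_i(v)\le Ce^{-v^2/2+Cv+Cv^2/m}\le Ce^{-v^2/4},
\end{equation}
and that $|\phi_i(v)-1|\le Cv$ for $v\le1$. The ratio $G_i(\rho_0v\bar a)/G_i(\rho_0v)$ lies between $e^{-\rho_0v|\bar a-1|}$ and $e^{\rho_0v|\bar a-1|}$. Therefore
\begin{equation}\label{tilt}
\{EG_i(\rho_0v\bar a)^2\}^{1/2}\le Ce^{Cv^2/m}\,EG_i(\rho_0v\bar a).
\end{equation}
Put $n_S=\|\bar S\|+\|\bar S^{-1}\|$. The diagonal entries of $\bar S$ and $\bar S^{-1}$ are distributed as $\chi_m^2/m$ and $m/\chi^2_{m-q+1}$. So each fixed moment of $n_S$ is bounded for large $m$. Also $E\|\bar S-I\|^4\le C/m^2$.

\smallskip
{\it Step 3: averaging over directions.} Differentiating $Ee^{w^T\omega}={}_0F_1(q/2;|w|^2/4)$ gives
\[
E[\omega e^{w^T\omega}]=\frac{G_1(|w|)}{q}\,w,\qquad
E[(\omega\omega^T-I/q)e^{w^T\omega}]=\frac{G_2(|w|)}{q(q+2)}\,(ww^T-|w|^2I/q).
\]
For an $s\times q$ matrix $V$, let $Q(V)=\tr(V\bar S^{-1}V^T)$ and
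\[
A_1(V,\bar S)=\frac{s}{1+Q(V)}-\frac{2\hat\lambda^TV^TV\bar S^{-1}\hat\lambda}{\{1+Q(V)\}^2},\qquad
A_2(V,\bar S)=\frac{2\{|V\hat\lambda|^2-\bar a^2Q(V)/q\}}{\{1+Q(V)\}^2}.
\]
Apply the two formulas with $w=\rho_0v\bar S^{1/2}\hat\lambda$. With $V=Y+h\hat\eta\hat\lambda^T$ we obtain
\begin{align*}
\Gamma_1&=\frac{\rho_0}{q}v^2e^{-v^2/2}\,E\Big[G_1(\rho_0v\bar a)\,\frac sh\,\frac{\hat\eta^TV\hat\lambda}{1+Q(V)}\Big],\\
\Gamma_2&=\frac{\rho_0^2}{q(q+2)}v^2e^{-v^2/2}\,E\big[G_2(\rho_0v\bar a)A_2(V,\bar S)\big].
\end{align*}
By the divergence theorem, the average of $(s/h)\hat\eta^TV\hat\lambda/\{1+Q(V)\}$ over $\hat\eta$ equals the average of $A_1(Y+he\hat\lambda^T,\bar S)$ over $e$ in the unit ball of $\mathbb R^s$. So $\Gamma_i/f_i(v)$ is an average of $A_i(V,\bar S)$ over matrices with $\|V-Y\|\le h$, the law of $S$ being tilted by $G_i(\rho_0v\bar a)$.

At $(Y,I)$ the terms involving $\hat\lambda$ cancel:
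\begin{equation}\label{key}
A_1(Y,I)+A_2(Y,I)=\frac sD-\frac{2\|Y\|^2}{qD^2}\ge\frac1{3D},\qquad |A_2(Y,I)|\le\frac2D .
\end{equation}
This is where $sq\ge3$ is used.

We now bound the error made in replacing $(V,\bar S)$ by $(Y,I)$. The formulas for $A_i$ give
\[
|A_i(Y,\bar S)-A_i(Y,I)|\le\frac{Cn_S^C\|\bar S-I\|}{D},\qquad
\|\nabla_VA_i(V,\bar S)\|\le\frac{Cn_S^C}{1+\|V\|^2}.
\]
Moreover,
\begin{equation}\label{peetre}
(1+\|V\|^2)^{-1}\le2(1+h^2)/D\qquad\text{if }\|V-Y\|\le h .
\end{equation}
By the Cauchy--Schwarz inequality, (\ref{tilt}) and $h\le uv/L$,
\begin{equation}\label{err}
\Big|\frac{\Gamma_i}{f_i(v)}-A_i(Y,I)\Big|\le\frac{\mathcal E(u,v)}{D},\qquad
\mathcal E(u,v)=Ce^{Cv^2/m}\Big\{\frac1{\sqrt m}+\frac{(1+uv)^3}{L}\Big\}.
\end{equation}
Define
\[
I_1=\int_{\cR}\frac{f_2(u)f_1(v)}{D}\,d\mathcal M,\qquad I_2=\int_{\cR}\frac{f_1(u)f_2(v)}{D}\,d\mathcal M .
\]
Under a product probability measure, a coordinatewise nondecreasing function and a coordinatewise nonincreasing function have nonpositive covariance (Harris, 1960). Apply this to $\mathcal E$ and $1_{\cR}/D$ under the probability measures on $(0,\infty)^2$ proportional to $f_2(u)f_1(v)\,d\mathcal M$ and to $f_1(u)f_2(v)\,d\mathcal M$. The errors (\ref{err}) then contribute at most $\bar{\mathcal E}(I_1+I_2)$ to (\ref{lin}), where $\bar{\mathcal E}$ is the larger of the two means of $\mathcal E$.

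Under either measure, the mean of $e^{Cv^2/m}$ is bounded uniformly in large $m$. The range $v^2\le4m$ contributes at most $e^{4C}$. By (\ref{phi}), the remaining range contributes at most $CE[\exp(\chi_{m+2}^2/100);\,\chi^2_{m+2}>4m]$, which tends to zero by the Chernoff bound. Hence $\bar{\mathcal E}\le C/\sqrt m+C_m/L$, where $C_m$ depends only on $q,\alpha,m$. Choose $m_0$, and then $L$ for each $m\ge m_0$, so that $\bar{\mathcal E}\le1/50$.

\smallskip
{\it Step 4: matching the two weights.} Change variables from $(u,v)$ to $(w,v)$, where $w=uv$. The main terms of (\ref{lin}) become
\begin{equation}\label{mainterm}
\int_0^{\vartheta/K}\{k_1(w)A_1(Y,I)+k_2(w)A_2(Y,I)\}w^{m-1}dw,
\end{equation}
where, with $v_*=\vartheta/2$,
\[
k_1(w)=\int_0^{v_*}f_2(w/v)f_1(v)\frac{dv}{v},\qquad k_2(w)=\int_0^{v_*}f_1(w/v)f_2(v)\frac{dv}{v}.
\]
Likewise $I_i=\int_0^{\vartheta/K}k_i(w)D^{-1}w^{m-1}dw$. We claim that $k_2/k_1\to1$ as $K\to\infty$, uniformly in $v_*>0$ and $w\le2v_*/K$. After cancelling a common factor, we may replace $f_i$ by $\phi_i$ in both integrals.

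Suppose first that $v_*\ge\sqrt K$. Extended to $(0,\infty)$, the two integrals are equal, by the substitution $v\mapsto w/v$. By (\ref{phi}), the interval $[1,2]$ contributes at least $C^{-1}e^{-w^2/2}$, while the added tails are at most $Ce^{-v_*^2/4}$. Since $w\le2v_*/K$, the relative error is at most $Ce^{-K/8}$ for $K\ge4$.

Suppose next that $v_*<\sqrt K$, and put $v'=\min(1,v_*)$. Then $v'/w\ge\sqrt K/2$. By (\ref{phi}), the ranges $v<w$ and $v>1$ contribute $O(1)$. On $(w,v')$ the product of the two $\phi$'s is $1+O(v+w/v)$. Both integrals are therefore $\log(v'/w)+O(1)$. This proves the claim.

Choose $K$ so that $|k_2/k_1-1|\le1/50$. Then $I_2\le1.02\,I_1$. Combining (\ref{key}), (\ref{mainterm}) and the error bound of Step 3 gives
\begin{equation}\label{gain}
\mathcal G\ge\Big(\frac13-\frac2{50}-\frac{2.02}{50}\Big)I_1\ge\frac{I_1}{4}.
\end{equation}

\smallskip
{\it Step 5: the remainder.} Constants $C'$ may depend on $q,\alpha,m,L,K$, but not on $\nu,l,\lambda$ or $\delta$. Let $N(t)=\int_0^t(\rho_{t'}-\rho_0)\,dt'$, so that $|N'(t)|\le C'|t|$. From
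\[
e^{\rho_t\xi}-e^{\rho_0\xi}=(\rho_t-\rho_0)\xi+\int_{\rho_0}^{\rho_t}\xi(e^{\rho\xi}-1)\,d\rho
\]
we see that the remainder $\mathrm{Rem}=\int_0^{\delta\psi}(\Lambda_t-\Lambda_0)\,dt$ satisfies
\begin{equation}\label{rem}
|\mathrm{Rem}-e^{-v^2/2}\xi N(\delta\psi)|\le C'\delta^2\psi^2\xi^2e^{C|\xi|-v^2/2}.
\end{equation}
It vanishes unless $v\le\vartheta/2$, and then $\bar c\ge\sqrt3/2$.

Let $\psi^0$ be $\psi$ with $W_u$ replaced by $Y\bar S^{-1/2}$. The map $(\hat\eta,\omega)\mapsto(-\hat\eta,-\omega)$ preserves $\psi^0$ and reverses $\xi$. Hence $E[\xi N(\delta\psi^0)]=0$. The functions $\psi_i$ and their gradients are bounded by $C(1+\|W\|^2)^{-1/2}$. By (\ref{phi}) and (\ref{peetre}),
\[
|\psi|+|\psi^0|\le C'n_S(1+v)J(v),\qquad |\psi-\psi^0|\le C'n_S\,v(1+v)J(v),
\]
where
\[
J(v)=\int_0^{\vartheta/(Kv)}u^me^{-u^2/5}D^{-1/2}\,du .
\]
We have $|N(\delta\psi)-N(\delta\psi^0)|\le C'\delta^2(|\psi|+|\psi^0|)|\psi-\psi^0|$. Together with (\ref{rem}), the bound $|\xi|\le v\bar a$ and Step 2, this gives
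\[
|E\,\mathrm{Rem}|\le C'\delta^2v^2(1+v)^2e^{-v^2/2}J(v)^2\,E[n_S^3e^{Cv\bar a}]
\le C'\delta^2v^2e^{-v^2/5}J(v)^2 .
\]
By the Cauchy--Schwarz inequality, $J(v)^2\le C'\int_0^{\vartheta/(Kv)}u^{m+1}e^{-u^2/5}D^{-1}du$. Integrating over $v$, the remainder contributes to (\ref{diff}) at most
\[
\alpha C_\vartheta C'\delta^2\int_{\cR}u^2v^2e^{-(u^2+v^2)/5}D^{-1}\,d\mathcal M
\]
in absolute value. Substitute $(u,v)=\sqrt{5/2}\,(u',v')$ and use the monotonicity of $1_{\cR}/D$. The last integral is then at most
\[
C'\int_{\cR}u^2v^2e^{-(u^2+v^2)/2}D^{-1}\,d\mathcal M\le C'I_1,
\]
by the lower bound in (\ref{phi}). With (\ref{gain}), the conditional power difference is at least
\[
\alpha C_\vartheta I_1(\delta/4-C'\delta^2).
\]
Since $I_1>0$, this is positive for all $\nu$, $l$ and $\lambda\ne0$ as soon as $\delta<1/(4C')$. $\Box$

\medskip
\noindent{\it Proof of Theorem \ref{explicit}.} Uniformity under $H$ was shown in Section 2.2. By scale and sign invariance, assume that $\Psi=\sigma_\varepsilon=1$ and $\lambda=\kappa\in(0,1)$. The Wishart density of $(a,b,r)$ is proportional to
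\begin{equation}\label{wish}
(ab)^{m-1}(1-r^2)^{(m-3)/2}\exp\Big\{-\frac{a^2+b^2-2\kappa abr}{2(1-\kappa^2)}\Big\}.
\end{equation}
Condition on $\tau=\log(a/b)$. Integrating out $ab$ shows that the likelihood ratio of $r$ to its null law is
\[
\ell(r)\propto(\cosh\tau-\kappa r)^{-m}.
\]
By Lemma \ref{canon}, $\Delta$ is independent of $(r,\tau)$.

For a fixed shift $\xi$, define $c=c(\xi)>0$ by $\bar F(c-\xi)+\bar F(c+\xi)=\alpha$. This function is smooth and even. Put
\[
c_\pm=c\mp\xi,\qquad T_\pm=\tanh c_\pm,\qquad w_\pm=\cosh^{m-1}c_\pm .
\]
The test accepts when $-T_-<r<T_+$. Let $g(\xi)$ be its conditional power minus the conditional power at $\xi=0$. The null density of $\zeta$ is proportional to $\cosh^{1-m}\zeta$, so differentiating the level constraint gives
\[
c_+'=-\frac{2w_+}{w_++w_-},\qquad c_-'=\frac{2w_-}{w_++w_-}.
\]
Consequently, for a constant $C>0$,
\begin{equation}\label{gprime}
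g'(\xi)=C\,\frac{\ell(T_+)-\ell(-T_-)}{w_++w_-}=C\,\frac{T_++T_-}{w_++w_-}\,\bar\ell(\xi)>0,
\end{equation}
where $\bar\ell(\xi)$ is the average of $\ell'$ over $[-T_-,T_+]$.

\smallskip
{\it Step 1: $g$ is concave on $[0,\infty)$.} Both endpoints of $[-T_-,T_+]$ decrease with $\xi$, and $\ell'$ is increasing. So $\bar\ell$ decreases. Differentiation shows that $(T_++T_-)/(w_++w_-)$ is nonincreasing provided that
\begin{equation}\label{conc}
(w_++w_-)\{w_-(1-T_-^2)-w_+(1-T_+^2)\}\le(m-1)(T_++T_-)(w_-^2T_--w_+^2T_+).
\end{equation}
For $\xi\ge0$ we have $T_-\ge|T_+|$. Let $\Omega(t)=(1-t^2)^{1-m}$, so that $w_\pm^2=\Omega(T_\pm)$ and $(1-t^2)\Omega'(t)=2(m-1)t\Omega(t)$. The left side of (\ref{conc}) is at most
\begin{align*}
(w_-^2-w_+^2)(1-T_-^2)&\le2(m-1)\int_{|T_+|}^{T_-}t\Omega(t)\,dt\\
&\le(m-1)(T_--|T_+|)(w_-^2T_-+w_+^2|T_+|),
\end{align*}
because $t\Omega(t)$ is convex on $[0,1)$. If $T_+\le0$, the last expression is the right side of (\ref{conc}). If $T_+>0$, it is smaller than that side by $2(m-1)T_+T_-(w_-^2-w_+^2)\ge0$. Thus $g'$ is nonincreasing on $[0,\infty)$.

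\smallskip
{\it Step 2: the cost of a shift in the wrong direction.} Put $\kappa_\tau=\kappa e^{-|\tau|}<1$. For $|t|<1$,
\[
\cosh\tau-\kappa t\ge\cosh\tau-|t|\ge\tfrac12e^{|\tau|}(1-t^2).
\]
Hence the derivative of $\log\ell'(\tanh\zeta)$ with respect to $\zeta$ is at most $2(m+1)\kappa_\tau$. Let $\xi>0$. Replacing $\xi$ by $-\xi$ translates the acceptance interval to the right by $T_--T_+$ and leaves $w_++w_-$ unchanged. Since $\ell'$ is log-convex and $c_--c_+=2\xi$, (\ref{gprime}) gives
\[
\frac{g'(-\xi)}{g'(\xi)}\le\frac{\ell'(T_-)}{\ell'(T_+)}\le e^{4(m+1)\kappa_\tau\xi}.
\]
Integration yields $-g(-\xi)<e^{4(m+1)\kappa_\tau\xi}g(\xi)$.

For $d\ge0$, let $\xi(d)$ be the shift (\ref{shift}) at $\Delta=d$, and put $G(d)=g(\xi(d))$. By Step 1, $G$ is increasing and concave, and $G(0)=0$. Concavity of the logarithm gives $\kappa_\tau\log(1+2e^\tau d)\le\log(1+2\kappa d)$. Therefore
\begin{equation}\label{loss}
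-g(-\xi(d))<(1+2\kappa d)^{s-2}G(d),\qquad d>0 .
\end{equation}

\smallskip
{\it Step 3: pairing losses with gains.} We pair sample points, in the spirit of Brown and Zhao (2012). Condition on $\nu$, so that $U\sim N(\nu,\kappa^2I_s)$, and also on $e=U/|U|$. With $u_0=\nu^Te$, the radius $u=|U|$ has density proportional to
\[
u^{s-1}\exp\{-(u-u_0)^2/(2\kappa^2)\},
\]
and $\Delta=(u-u_0)/(\kappa u)$. Power is lost only when $u<u_0$. Pair such a point, at which $\Delta=-d$, with $u'=2u_0-u$. Let $k=u'/u=1+2\kappa d$. At $u'$ we have $\Delta=d/k$, and the density is $k^{s-1}$ times that at $u$. By concavity and (\ref{loss}),
\[
k^{s-1}G(d/k)\ge k^{s-2}G(d)>-g(-\xi(d)).
\]
Every pair thus makes a strictly positive contribution to the power difference. So does every unpaired point $u>\max(0,2u_0)$. Averaging over $e,\nu,\tau$ completes the proof. $\Box$

\medskip
\noindent{\it Proof of Theorem \ref{converse}.} We use the method of Blyth (1951), with priors of small Dirichlet energy as in Brown (1971). Put $A=T^TX_2^Ty_2$ and $V=T^TX_2^TZ$, both in $\mathbb R^p$. Let $\varphi_0=1\{|r|\ge r_0\}$ be the $t$-test, and let $\varphi$ be a protected test that is at least as powerful. By sufficiency we may average $\varphi$ so that it depends only on $(y_1,A,V,a,b,r)$. If this average equals the indicator $\varphi_0$, so does the original test. By continuity of power, $\varphi$ has null rejection probability at least $\alpha$. Protection then forces equality for almost every $y_1$, first on a countable dense set of null parameters and then, by continuity, on all of them. The statistic $(A,V,a,b)$ is complete and sufficient for the null model of the new data. Hence, with $f$ the null density of $r$,
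\begin{equation}\label{neyman}
\int(\varphi-\varphi_0)f(r)\,dr=0\qquad\text{for almost every }(y_1,A,V,a,b).
\end{equation}

Take $\Psi=\sigma_\varepsilon=1$ and $\theta=\pm1/2$ with equal weights, and let $\Sigma_\pm$ be the covariance matrix of $(A_i,V_i)$. The means of these pairs are free parameters. For $i>s$, give them independent $N(0,2I-\Sigma_\pm)$ priors, following Kiefer and Schwartz (1965). These pairs are then marginally $N(0,2I)$ for either sign, and their means do not affect $y_1$. For $i\le s$ set $EA_i=0$, and give $(EV_1,\dots,EV_s)$ the finite prior density
\[
\pi_j(\mu)=\min\{1,(1-\log|\mu|/\log j)_+\}^2 .
\]
We have $\pi_j\uparrow1$, and $\int|\nabla\sqrt{\pi_j}|^2\to0$ because $s\le2$.

From now on $A$ and $V$ denote the first $s$ coordinates. Let $p_j$ be the convolution of $\pi_j$ with $N(0,3I/4)$, and put $p_\pm=p_j(V\mp A/2)$. If $s=0$, take $p_\pm=1$. Let $k=2ab/3$. By (\ref{wish}), the marginal measure of the data is
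\[
(p_+e^{kr}+p_-e^{-kr})f(r)\,dr\,dV\,d\mathcal M,
\]
where $\mathcal M$ is a measure on the remaining variables that does not depend on $j$. Its density in $(a,b)$ is proportional to $(ab)^{m-1}e^{-2(a^2+b^2)/3}$, so $\int e^k|A|^2\,d\mathcal M<\infty$. Define
\[
\mathcal L=\int|\varphi-\varphi_0|\,|\cosh kr-\cosh kr_0|\,f\,dr,\qquad
J=\int|\varphi-\varphi_0|\,|\sinh kr|\,f\,dr .
\]
By (\ref{neyman}), $\int(\varphi-\varphi_0)\cosh(kr)f\,dr=-\mathcal L$. The integrated power difference is nonnegative, so
\begin{equation}\label{blyth}
\iint(p_++p_-)\mathcal L\,dV\,d\mathcal M\le\iint|p_+-p_-|J\,dV\,d\mathcal M .
\end{equation}

Since $m\ge3$, the density $f$ is bounded. Under the map $r\mapsto\cosh kr$, the measure defining $J$ has a density bounded by $h=2\|f\|_\infty/k$. A measure of mass $J$ and density at most $h$ has absolute first moment at least $J^2/(4h)$ about any point. Hence $J^2/(4h)\le\mathcal L\sinh k$, and so $J^2\le8\|f\|_\infty e^k\mathcal L$. It follows that
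\[
|p_+-p_-|J\le\tfrac12(p_++p_-)\mathcal L+8\|f\|_\infty e^k(\sqrt{p_+}-\sqrt{p_-})^2 .
\]
Convolution does not increase Hellinger distance, so
\[
\int(\sqrt{p_+}-\sqrt{p_-})^2dV\le|A|^2\int|\nabla\sqrt{\pi_j}|^2 .
\]
The left side of (\ref{blyth}) is finite for each $j$, and these bounds show that it tends to zero. Since $p_\pm\to1$, Fatou's lemma gives $\mathcal L=0$ almost everywhere. Thus $\varphi=\varphi_0$ almost everywhere. The last assertion of the theorem now follows from Theorem \ref{explicit}. $\Box$

\medskip
\noindent{\it Proof of Corollary \ref{limit}.} Take $\Psi=\sigma_\varepsilon=1$ and $\mu>0$, and put $L=E|U|^2\ge s$. The coordinates of $U$ are independent normals with bounded variances, so $|U|^2/L\to1$ in probability. Since $|\kappa\eta|^2=O_p(s/m)$, also $|\nu|^2/L\to1$. Therefore
\[
\frac{\eta^TU}{\sqrt L}=\frac{\eta^T\nu}{\sqrt L}+\frac{\kappa|\eta|^2}{\sqrt L}\stackrel d\longrightarrow N(\gamma\mu,1).
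\]
In particular $\Delta\to0$, and $a/b\to1$, both in probability. Expanding the logarithm in (\ref{shift}) and using Lemma \ref{canon} gives $\sqrt m(\zeta,\xi)\stackrel d\longrightarrow(\zeta_0,\xi_0)$. Since $\bar F(u/\sqrt m)\to\bar\Phi(u)$ uniformly, the stated limit follows.

Let $g(\xi)$ be the gain in the limiting problem at a fixed shift $\xi$, and let $c=c(\xi)$ be its critical value. As in (\ref{gprime}), $g'(\xi)$ is a positive even function times $e^{\mu(c-\xi)}-e^{-\mu(c+\xi)}$. Hence $g'(-\xi)=e^{2\mu\xi}g'(\xi)$, and $-g(-\xi)<e^{2\mu\xi}g(\xi)$ for $\xi>0$. The density of $\xi_0$ at $\xi$ is $e^{4\mu\xi}$ times its density at $-\xi$, so $Eg(\xi_0)>0$. Finally, $\xi_0\to\infty$ in probability as $\gamma\to\infty$, and the limiting $p$-value then converges to $\bar\Phi(\zeta_0)$. $\Box$

\end{document}
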